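\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\title{Exact Decentralized Langevin Dynamics:\\ Diameter Two and an Order Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unadjusted decentralized Langevin algorithms reach the posterior only as their step-size goes to zero,
whereas decentralized optimization can be made exact at a constant step-size on every connected network.
We determine when the same is possible for sampling, among all stable dynamics that form linear combinations
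of local gradients, stored vectors and Gaussian noise. We prove that
1) an exact time-homogeneous stochastic differential equation exists if and only if the network has diameter
at most two, in which case consensus and convergence can both be exponential,
2) if messages take time $h$, then no time-homogeneous dynamics is exact on any network, and with $N$ gradient
evaluation points among $m$ agents the least possible Wasserstein bias lies between $h^{2r+2}$ (up to logarithms)
and $h^{2r+1}$, where $r=\lfloor (N-1)/(m-1)\rfloor$, and
3) with such delays, time-varying coefficients give at best polynomial convergence as long as fresh noise is
injected at a polynomial rate. The lower bounds come from one identity, which shows that accuracy forces
consensus along causal chains of gradient evaluations.
\end{abstract}

\section{Introduction}

A connected undirected graph $\mathcal G$ links $m\ge 2$ agents. Agent $i$ has a set of neighbors $\mathcal N_i$
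and can evaluate the gradient of a private function $u_i:\R^d\to\R$. The agents wish to draw from the posterior
\[
\pi(dx)\propto e^{-U(x)}dx,\qquad U=\sum_{i=1}^m u_i .
\]
Errors are measured in the quadratic Wasserstein distance $W_2$, in which a random vector stands for its law.

With $\mathbf L$ a Laplacian of $\mathcal G$ and $B^{(i)}$ independent Brownian motions,
Kungurtsev~\cite{kungurtsev} proposed the stochastic differential equation (SDE)
\begin{equation}\label{eq:source}
dX^{(i)}_t=-\sum_j \mathbf L_{ij}X^{(j)}_t dt-\alpha(t)\nabla u_i(X^{(i)}_t)dt+\sqrt{2\alpha(t)}\,dB^{(i)}_t,
\qquad \alpha(t)=\frac1{1+t}.
\end{equation}
A constant $\alpha$ would give the wrong stationary marginals, and a vanishing one is slow. For identical quadratic
potentials, each disagreement mode of~\eqref{eq:source} is Gaussian with variance of order $\alpha(t)$. The mean square
disagreement thus decays like $1/t$, and not exponentially as stated in~\cite[Theorem 2.1]{kungurtsev}.

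In optimization this dilemma has been resolved. One auxiliary vector per agent gives exponential convergence to the
exact minimizer, with constant coefficients, on every connected graph~\cite{kia,extra}. We ask whether any number of
auxiliary vectors can do the same for sampling.

To make the question precise, let the state $Z_t$ be a matrix with finitely many rows. Each row is a vector in $\R^d$
stored by one agent. Gradients are evaluated at $N$ moving points $X^1_t,\dots,X^N_t$, which we call \emph{probes}.
Probe $a$ is owned by an agent $o(a)$. There is also an \emph{output} $X^0_t$. We consider
\begin{equation}\label{eq:sde}
dZ_t=\mathbf A Z_t\,dt-\sum_{a=1}^N \mathbf b_a\nabla u_{o(a)}(X^a_t)\,dt+\boldsymbol\Sigma\, dB_t,
\qquad X^a_t=\mathbf c_a^TZ_t\quad(0\le a\le N),
\end{equation}
where gradients are row vectors and the rows of $B$ are independent Brownian motions in $\R^d$. The matrices
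$\mathbf A,\boldsymbol\Sigma$ and the column vectors $\mathbf b_a,\mathbf c_a$ are constant and do not depend on $d$ or on the
potentials. Unless stated otherwise, $Z_0=0$.

\begin{assumption}\label{as:local}
The matrix $\mathbf A$ couples only rows stored by the same agent or by neighbors. For each $a\ge1$, one of the vectors
$\mathbf b_a,\mathbf c_a$ is supported on the rows of $o(a)$, and the other on the rows of $o(a)$ and its neighbors.
\end{assumption}

Thus an agent may evaluate its gradient at a combination of its neighbors' vectors, or it may send its neighbors a gradient
evaluated at its own vectors. In both cases each drift depends only on neighboring states. We do not restrict
$\boldsymbol\Sigma$ or $\mathbf c_0$, so the noise may be shared and the output may be a network average that no agent holds.
The class contains~\eqref{eq:source} with constant $\alpha$, as well as its variants with momentum, dual variables,
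gradient tracking or colored noise.

It is convenient to take the standard Gaussian as a reference and to write throughout
\[
u_i(x)=\frac{\|x\|^2}{2m}+v_i(x),\qquad \mathbf A_*=\mathbf A-\frac1m\sum_{a=1}^N\mathbf b_a\mathbf c_a^T .
\]
We require stability only at $v=0$, and only as seen from the probes and the output. This allows the conserved quantities
that appear in gradient tracking.

\begin{assumption}\label{as:stable}
The functions $g_{ab}(t)=\mathbf c_a^Te^{t\mathbf A_*}\mathbf b_b$ and $\sigma_a(t)=\mathbf c_a^Te^{t\mathbf A_*}\boldsymbol\Sigma$
tend to zero as $t\to\infty$, for $0\le a\le N$ and $1\le b\le N$.
\end{assumption}

Let $\V_\delta$ be the set of tuples $v=(v_1,\dots,v_m)$ of smooth functions with bounded gradients and
$\|\nabla^2v_i\|\le\delta$. For $\delta\le 1/(2m)$ every $u_i$ is then strongly convex with condition number at most three.
We call the dynamics \emph{exact} if, for some $\delta>0$, the output converges in law to $\pi$ for every $d$ and every $v\in\V_\delta$.

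Theorem~\ref{th:diameter} shows that exact dynamics exist if and only if $\mathcal G$ has diameter at most two. For example,
they exist on a ring of five agents, but not on a ring of six or a path of four. Theorems~\ref{th:barrier} and~\ref{th:upper}
treat links with a delay, allow unlimited memory, and locate the best possible bias to within one power of the delay.
Theorem~\ref{th:varying} treats diminishing step-sizes.

The number two has a simple explanation. Suppose that two agents add ripples of the same short wavelength $w$ to their potentials.
The posterior depends on whether the ripples are in phase. To detect this, the gradient of one agent must displace a probe of the other
before that probe has traveled a wavelength. A stationary process that moves at all does so at least linearly in time, so the
available time is $O(w)$. A unit force acting through $k$ integrations then gives a displacement $O(w^k)$, while the posterior turns out
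to require order $w^2$. Each hop costs one integration.

\subsection{Previous Work}

Diminishing step-sizes are analyzed in~\cite{kungurtsev,parayil}, and constant step-sizes in~\cite{desgld,islam}.
The bias corrections of decentralized optimization~\cite{next,extra} were carried over to sampling in~\cite{diging,extrasgld}.
In all of these papers the error bound vanishes only with the step-size. A Metropolis correction, which is nonlinear and lies outside
our class, is studied in~\cite{mahmc}. For decentralized stochastic optimization, the stationary bias of a fixed algorithm is expanded
in~\cite{versini}.

To our knowledge, neither an exact decentralized diffusion on a nontrivial class of networks nor an obstruction to one has been given
before. The lower bounds of~\cite{scaman} for decentralized optimization and of~\cite{dogariu} for parallel sampling are compatible with
exponential convergence. The recipe of~\cite{ma} describes the diffusions with a prescribed \emph{joint} stationary density.
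Here only one marginal is prescribed, and the joint law may be singular and may depend on the potentials in any way.

Several of our tools are classical. State-space descriptions like~\eqref{eq:sde} are used for distributed optimization
in~\cite{canonical} and for sampling in~\cite{sanz}. The case $R=1$ of Theorem~\ref{th:identity} is a form of the
fluctuation--dissipation relation~\cite{kubo}. The general case uses Mayer's expansion in connected graphs~\cite{ruelle}, and it isolates
one term by spending one coordinate on each link, much as one isolates a Runge--Kutta order condition~\cite{butcher}.
The scheme of Theorem~\ref{th:upper} is a pipelined form of waveform relaxation~\cite{waveform}. Picard iterations of the same kind
are used for parallel sampling in~\cite{anari,shen}.

\section{Consensus}

The usual analysis derives accuracy from consensus. In this section we prove a converse. It needs neither the graph nor
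time-homogeneity, so we state it in a form that covers all of the models in this paper.

A \emph{linear sampler} consists of a measurable space $\Theta$ of evaluations, a measurable owner map $o:\Theta\to\{0,\dots,m\}$,
a signed kernel $G(\theta,d\theta')$, and a jointly measurable centered scalar Gaussian process on $\Theta$. In dimension $d$,
let $\eta_\theta\in\R^d$ consist of $d$ independent copies of this process. The owner $0$ marks outputs, and $v_0=0$.
The sampler is the solution of
\begin{equation}\label{eq:linear}
X_\theta=\eta_\theta-\int_\Theta G(\theta,d\theta')\,\nabla v_{o(\theta')}(X_{\theta'}).
\end{equation}
In our applications $\theta=(a,t)$ and~\eqref{eq:linear} is the variation of constants formula. We say that the sampler has
\emph{gain} at most $K\ge1$ if $|G|(\theta,\Theta)\le K$ for all $\theta$. In this section we fix such a $K$ and $0<\delta\le1/(2K)$.
For $v\in\V_\delta$, the contraction principle gives a unique solution of~\eqref{eq:linear} with $X-\eta$ bounded, for each
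realization of $\eta$.

Fix an output $\theta_0$ and define
\[
\varepsilon_d=\sup_{v\in\V_\delta}\frac{W_2(X_{\theta_0},\pi)}{\sqrt d},\qquad
\rho(\theta,\theta')=\Big(\frac1d\,\E\|\eta_\theta-\eta_{\theta'}\|^2\Big)^{1/2}.
\]
The \emph{bias} is $\sup_d\varepsilon_d$. The pseudometric $\rho$ does not depend on $d$. It measures the disagreement between two
evaluation points when $v=0$.

For a word $(i_1,\dots,i_R)$ of agents, define a signed measure on \emph{chains} $(\theta_1,\dots,\theta_R)$ by
\[
\Gamma(d\theta_1,\dots,d\theta_R)=\prod_{l=1}^R \mathbf 1\{o(\theta_l)=i_l\}\,G(\theta_{l-1},d\theta_l).
\]
Along a chain, the gradient computed at $\theta_l$ moves the point $\theta_{l-1}$. For $\lambda\in(0,\infty)^R$ put
\[
I(\lambda)=\int\prod_{l=1}^R\lambda_l\,e^{-\lambda_l\rho(\theta_{l-1},\theta_l)^2/2}\;d\Gamma .
\]

\begin{theorem}\label{th:identity}
There is a constant $C_R$, depending only on $R$, such that for every word of length $R$, every
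$\Lambda\ge\max(1,\lambda_1,\dots,\lambda_R)$ and every integer $q\ge R$,
\begin{equation}\label{eq:approx}
\Big|I(\lambda)-\prod_{l=1}^R(1-e^{-\lambda_l})\Big|\le
C_R\Big(\frac{\Lambda q^2}{\delta}\Big)^R\big(\sqrt{\lambda_1}\,\varepsilon_R+2^{-q}\big).
\end{equation}
In particular, if $\varepsilon_R=0$, then $I(\lambda)=\prod_l(1-e^{-\lambda_l})$ for every word and every $\lambda$.
\end{theorem}

\begin{proof}
We work in dimension $d=R$ with standard basis $e_1,\dots,e_R$, and write $\iota=\sqrt{-1}$. Let
\[
k_0=-\sqrt{\lambda_1}e_1,\qquad k_l=\sqrt{\lambda_l}e_l-\sqrt{\lambda_{l+1}}e_{l+1}\quad(1\le l<R),\qquad k_R=\sqrt{\lambda_R}e_R .
\]
Then $\|k_l\|^2\le2\Lambda$ and
\begin{equation}\label{eq:gram}
k_{l-1}\cdot k_l=-\lambda_l,\qquad k_l\cdot k_{l'}=0\ \text{ if }|l-l'|\ge2,\qquad \sum_{l=0}^R\|k_l\|^2=2\sum_{l=1}^R\lambda_l .
\end{equation}
For complex $\xi_l,\zeta_l$ of modulus less than $\kappa=\delta/(8R\Lambda)$, set
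\[
v_i(x)=\sum_{l:\,i_l=i}\big(\xi_l\cos(k_l\cdot x)+\zeta_l\sin(k_l\cdot x)\big).
\]

\emph{Analyticity.} If $x$ is real and $y\in\mathbb C^R$ satisfies $\|y\|\le(2\Lambda)^{-1/2}$, then $|k_l\cdot y|\le1$.
The sines and cosines at $x+y$ therefore have modulus at most $2$, and
\[
\|\nabla v_i(x+y)\|\le\delta(2\Lambda)^{-1/2},\qquad \|\nabla^2v_i(x+y)\|\le\delta .
\]
In particular $v\in\V_\delta$ when the parameters are real. Since $K\delta\le1/2$, equation~\eqref{eq:linear} is a contraction on the set
$\sup_\theta\|X_\theta-\eta_\theta\|\le(2\Lambda)^{-1/2}$. Its Picard iterates are holomorphic in $(\xi,\zeta)$ and converge uniformly.
Let $Y$ be a standard Gaussian vector and define
\[
\Phi(\xi,\zeta)=\E\, e^{\iota k_0\cdot X_{\theta_0}},\qquad
\Psi(\xi,\zeta)=\frac{\E\, e^{\iota k_0\cdot Y-\sum_iv_i(Y)}}{\E\, e^{-\sum_iv_i(Y)}} .
\]
Then $\Phi$ is holomorphic on the polydisc and $|\Phi|\le e$. Since $|\sum_iv_i(Y)|\le2R\kappa\le1/4$, the function $\Psi$ is also
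holomorphic and $|\Psi|\le2$. For real parameters, $\Psi$ is the characteristic function of $\pi$ at $k_0$. Hence
\begin{equation}\label{eq:bounds}
|\Phi-\Psi|\le5\ \text{ everywhere},\qquad |\Phi-\Psi|\le\sqrt{\lambda_1R}\,\varepsilon_R\ \text{ at real points}.
\end{equation}
Let $\mathcal D$ be the derivative $\prod_l(\partial_{\xi_l}+\iota\partial_{\zeta_l})$ at the origin. To compute it we set
$(\xi_l,\zeta_l)=(z_l,\iota z_l)$, so that $v_i(x)=\sum_{l:i_l=i}z_le^{\iota k_l\cdot x}$, and differentiate once in each $z_l$.
Cauchy's estimates justify differentiation under the integrals.

\emph{The derivative of $\Phi$.} Write $E_l(\theta)=e^{\iota k_l\cdot X_\theta}$ and
$(G_lf)(\theta)=\int_{\{o(\theta')=i_l\}}G(\theta,d\theta')f(\theta')$. Equation~\eqref{eq:linear} gives
\[
E_l=e^{\iota k_l\cdot\eta}\exp\Big(\sum_{l'=1}^R(k_l\cdot k_{l'})\,z_{l'}\,G_{l'}E_{l'}\Big),\qquad 0\le l\le R .
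\]
If $z_1=\dots=z_{l-1}=0$, then by~\eqref{eq:gram} only the term $l'=l$ remains in the formula for $E_{l-1}$. Therefore
\[
\partial_{z_l}E_{l-1}\big|_{z_1=\dots=z_l=0}=-\lambda_l\,e^{\iota k_{l-1}\cdot\eta}\,G_l\Big(E_l\big|_{z_1=\dots=z_l=0}\Big).
\]
We apply this for $l=1,\dots,R$ in turn. Since $E_R=e^{\iota k_R\cdot\eta}$ at $z=0$, we obtain
\[
\mathcal D\Phi=(-1)^R\lambda_1\cdots\lambda_R\int\E\exp\Big(\iota\sum_{l=0}^Rk_l\cdot\eta_{\theta_l}\Big)\,d\Gamma .
\]
The sum in the exponent equals $\sum_{l=1}^R\sqrt{\lambda_l}\,e_l\cdot(\eta_{\theta_l}-\eta_{\theta_{l-1}})$.
Its terms involve different coordinates and so are independent. Thus $\mathcal D\Phi=(-1)^RI(\lambda)$.

\emph{The derivative of $\Psi$.} Let $F_l=e^{\iota k_l\cdot Y}$. The function $\Psi$ is the derivative in $z_0$, at $z_0=0$, of
$\log\E\exp(z_0F_0-\sum_{l\ge1}z_lF_l)$. Hence $(-1)^R\mathcal D\Psi$ is the joint cumulant of $F_0,\dots,F_R$.
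With $f_{ll'}=e^{-k_l\cdot k_{l'}}-1$, the moments are
\[
\E\prod_{l\in S}F_l=\prod_{l\in S}e^{-\|k_l\|^2/2}\prod_{l<l',\ l,l'\in S}(1+f_{ll'}).
\]
Expand the last product as a sum over graphs on $S$ and group the graphs by their components. The moment--cumulant formula then shows
that the cumulant is the same sum restricted to connected graphs. By~\eqref{eq:gram}, the only connected graph on $\{0,\dots,R\}$ with
nonzero weight is the path. Therefore
\[
(-1)^R\mathcal D\Psi=e^{-\sum_l\lambda_l}\prod_{l=1}^R(e^{\lambda_l}-1)=\prod_{l=1}^R(1-e^{-\lambda_l}).
\]

\emph{From values to derivatives.} Let $w\in\R^{2R}$ with $\|w\|_\infty\le1$, and let $\varphi(t)=(\Phi-\Psi)(\kappa tw)$ for $|t|<1$.
By~\eqref{eq:bounds} the Taylor coefficients of $\varphi$ have modulus at most $5$. Its Taylor polynomial of degree $q$ is thus bounded
on $[-1/2,1/2]$ by $\sqrt{\lambda_1R}\,\varepsilon_R+5\cdot2^{-q}$. On this interval, Markov's inequality states that
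$\max|P'|\le2q^2\max|P|$ for polynomials $P$ of degree at most $q$. Applying it $R$ times gives
\[
|\varphi^{(R)}(0)|\le(2q^2)^R\big(\sqrt{\lambda_1R}\,\varepsilon_R+5\cdot2^{-q}\big).
\]
By polarization, each partial derivative of $\Phi-\Psi$ of order $R$ at the origin is at most $\kappa^{-R}R^R/R!$ times this bound.
Since $\mathcal D$ is a combination of $2^R$ such derivatives with coefficients of modulus one, \eqref{eq:approx} follows.
For the last claim, let $q\to\infty$.
\end{proof}

The case $R=1$ explains why we work in continuous time. If $\Theta$ is countable, then $\varepsilon_1=0$ would make
$(1-e^{-\lambda})/\lambda=\int_0^1e^{-\lambda s}ds$ the Laplace transform of a purely atomic measure, which is impossible.
So no discrete-time linear sampler is exact even with unrestricted communication, although some are exact on Gaussian
targets~\cite{lm}. In continuous time the centralized Langevin diffusion is exact, and any obstruction is due to the network.

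We now deduce the converse promised above. Call a chain \emph{$s$-tight} if $\rho(\theta_0,\theta_1)\le1/8$ and
$\rho(\theta_{l-1},\theta_l)\le s$ for $2\le l\le R$.

\begin{theorem}\label{th:tight}
Let $0<s\le1/8$. If for some word of length $R$ the $s$-tight chains form a $|\Gamma|$-null set, then
\[
\varepsilon_R\ge c_R\,\frac{(\delta s^2)^R}{\log^{3R+1}(1/(\delta s))},
\]
where $c_R>0$ depends only on $R$.
\end{theorem}

\begin{proof}
Let $\ell=\log(1/(\delta s))\ge1$. Take $\lambda_1=A\ell$ and $\lambda_2=\dots=\lambda_R=\Lambda=A\ell/s^2$, with $A\ge1$ to be chosen.
On a chain that is not $s$-tight, one of the exponentials in $I(\lambda)$ is at most $e^{-A\ell/128}$. The total variation of $\Gamma$
is at most $K^R\le\delta^{-R}$, and $\Lambda/\delta\le A\ell e^{2\ell}$. For $A$ large enough, depending only on $R$, we get
\[
|I(\lambda)|\le(A\ell e^{2\ell})^Re^{-A\ell/128}\le\frac14,\qquad \prod_l(1-e^{-\lambda_l})\ge1-Re^{-A}\ge\frac34 .
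\]
The left side of~\eqref{eq:approx} is therefore at least $1/2$. Take $q=\lceil A'\ell\rceil$, with $A'$ depending only on $R$ and so
large that the term containing $2^{-q}$ is at most $1/4$. Solving for $\varepsilon_R$ gives the claim.
\end{proof}

\section{Convergence}

A linear sampler is \emph{stationary} if $\Theta=\{0,\dots,N\}\times\R$, the owner of $(a,t)$ is $o(a)$ with $o(0)=0$,
the processes $\eta^0,\dots,\eta^N$ are jointly stationary, and~\eqref{eq:linear} reads
\begin{equation}\label{eq:stationary}
X^a_t=\eta^a_t-\sum_{b=1}^N\int_{[0,\infty)}G_{ab}(ds)\,\nabla v_{o(b)}(X^b_{t-s})
\end{equation}
for finite signed measures $G_{ab}$. We take $\theta_0=(0,0)$ and write $\rho_{ab}(t)=\rho((a,t),(b,0))$.
Stationarity and the triangle inequality give
\begin{equation}\label{eq:triangle}
\rho_{aa'}(t+t')\le\rho_{ab}(t)+\rho_{ba'}(t'),\qquad\text{and so}\qquad \rho_{aa}(nt)\le n\rho_{aa}(t)\quad(n\in\mathbb N).
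\end{equation}

Stationary samplers describe long-time limits. Let $v\in\V_\delta$ with $K\delta\le1/2$. Suppose that $\hat X$
satisfies~\eqref{eq:stationary} for $t\ge0$, with the integrals restricted to $[0,t]$ and with an additive error whose $L^1$ norm is
bounded and tends to zero. Then $\Delta(t)=\max_a\E\|\hat X^a_t-X^a_t\|$ is bounded, because the gradients $\nabla v_i$ are bounded.
Subtracting the two equations gives $\limsup\Delta\le K\delta\limsup\Delta$. Hence
\begin{equation}\label{eq:limit}
\E\|\hat X^a_t-X^a_t\|\to0\qquad\text{as }t\to\infty .
\end{equation}

The positive results hold for a much larger class than $\V_\delta$ with small $\delta$. They use the following assumption, in which
$\delta$ may be large and the individual $u_i$ need not be convex.

\begin{assumption}\label{as:convex}
The functions $v_i$ are twice continuously differentiable with $\|\nabla^2v_i\|\le\delta$, and
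$\mu \mathbf I\preceq\nabla^2U\preceq L\mathbf I$ with $\mu>0$. The friction parameter $\gamma>0$ satisfies $\gamma^2\ge L+\mu$.
\end{assumption}

We will use a standard contraction estimate~\cite{cheng,dalalyan} for the underdamped Langevin diffusion, here with a forcing term $f$:
\begin{equation}\label{eq:uld}
dx_t=p_t\,dt,\qquad dp_t=\big(-\gamma p_t-\nabla U(x_t)+f_t\big)dt+\sqrt{2\gamma}\,dB_t .
\end{equation}

\begin{lemma}\label{lem:contraction}
Let Assumption~\ref{as:convex} hold. Let $(x',p')$ solve~\eqref{eq:uld} with $f=0$ and the same $B$, started from the invariant law
$\pi\otimes\mathcal N(0,\mathbf I)$. Then $\psi=(\gamma(x-x')+p-p',\,p-p')$ satisfies $\|x-x'\|\le\sqrt2\|\psi\|/\gamma$ and
\[
\|\psi_t\|\le e^{-\mu t/\gamma}\|\psi_0\|+\sqrt2\int_0^te^{-\mu(t-s)/\gamma}\|f_s\|\,ds .
\]
\end{lemma}

\begin{proof}
Write $\psi=(\psi^1,\psi^2)$, so that $x-x'=(\psi^1-\psi^2)/\gamma$. We have $\nabla U(x)-\nabla U(x')=H(x-x')$ for a symmetric $H$ with
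spectrum in $[\mu,L]$. Thus
\[
\frac12\frac{d}{dt}\|\psi\|^2=-\frac{\psi^1\cdot H\psi^1}{\gamma}+\frac{\psi^2\cdot H\psi^2}{\gamma}-\gamma\|\psi^2\|^2+f\cdot(\psi^1+\psi^2)
\le-\frac\mu\gamma\|\psi\|^2+\sqrt2\|f\|\|\psi\|,
\]
and the claim follows by integration.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{th:diameter}
An exact dynamics of the form~\eqref{eq:sde} satisfying Assumptions~\ref{as:local} and~\ref{as:stable} exists if and only if
$\mathcal G$ has diameter at most two. More precisely:
\begin{enumerate}
\item[(a)] If the diameter is at least three, then for every such dynamics and every $\delta>0$ there is $v\in\V_\delta$ on $\R^3$ for which
the output converges in law to a distribution other than $\pi$.
\item[(b)] If the diameter is at most two, then for each $\gamma>0$ there is such a dynamics with one probe $X^{(i)}$ and one private
Brownian motion per agent for which, from any initial state,
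\[
X^{(i)}_t-X^{(j)}_t=e^{-t}\big(X^{(i)}_0-X^{(j)}_0\big).
\]
Under Assumption~\ref{as:convex}, $W_2(X^{(i)}_t,\pi)=O(e^{-ct})$ for every agent $i$ and every $c<\min(1,\mu/\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The functions $g_{ab}$ and $\sigma_a$ are exponential polynomials that tend to zero, so they decay exponentially.
Extend $B$ to negative times and consider the stationary sampler with
\[
G_{ab}(ds)=g_{ab}(s)\,ds,\qquad \eta^a_t=\int_{-\infty}^t\sigma_a(t-s)\,dB_s .
\]
It has some finite gain $K$, and we may decrease $\delta$ so that $K\delta\le1/2$. By variation of constants and~\eqref{eq:limit},
the output of~\eqref{eq:sde} converges in law to the output of this sampler. If (a) fails, then $\varepsilon_3=0$.

Choose agents $i,j$ at distance at least three, and put
\[
M_{ab}(\lambda)=\lambda\int_0^\infty g_{ab}(t)\,e^{-\lambda\rho_{ab}(t)^2/2}\,dt .
\]
Theorem~\ref{th:identity} for the word $(i,j,i)$ states that, for all $\lambda_1,\lambda_2,\lambda_3>0$,
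\begin{equation}\label{eq:three}
\sum_{o(a)=o(a')=i,\ o(b)=j}M_{0a}(\lambda_1)M_{ab}(\lambda_2)M_{ba'}(\lambda_3)=\prod_{l=1}^3(1-e^{-\lambda_l}).
\end{equation}
Let $\mathcal Z$ be the vector space of functions on $(0,\infty)$ that equal $C\lambda+o(1)$ as $\lambda\to\infty$, for some real $C$.
We claim that
\begin{equation}\label{eq:claim}
g_{ab}(0)=g_{ab}'(0)=0\quad\Longrightarrow\quad M_{ab}\in\mathcal Z .
\end{equation}
If $\sigma_a\equiv0$, then $\rho_{ab}$ is constant, so $M_{ab}$ is either linear or tends to zero. Otherwise $\sigma_a$ is a nonzero
analytic function. The increments of $B$ after time zero are independent of $\eta^b_0$, so
\[
\rho_{ab}(t)^2\ge\int_0^t\|\sigma_a(s)\|^2ds>0\qquad(t>0).
\]
Thus $\rho_{ab}$ is bounded away from zero on $[t_0,\infty)$ for every $t_0>0$. If $\rho_{ab}(0)>0$, then by continuity it is bounded away
from zero on $[0,\infty)$. If $\rho_{ab}(0)=0$, then $\rho_{ab}=\rho_{aa}$, and~\eqref{eq:triangle} with $n=\lceil1/t\rceil$ gives a lower
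bound proportional to $t$ on $(0,1]$. In both cases $\rho_{ab}(t)^2\ge2c\min(t^2,1)$ for some $c>0$. Since $g_{ab}$ is integrable and
$g_{ab}(t)=O(t^2)$,
\[
|M_{ab}(\lambda)|\le C\lambda\int_0^1t^2e^{-c\lambda t^2}dt+C\lambda e^{-c\lambda}=O(\lambda^{-1/2}).
\]
This proves~\eqref{eq:claim}.

By Assumption~\ref{as:local}, the matrix $\mathbf A_*$ couples only rows stored by the same agent or by neighbors. Let $b$ be a probe of $j$.
Suppose that $\mathbf b_b$ is supported on the rows of $j$. For every probe $a$ of $i$, the supports of $\mathbf c_a$ and $\mathbf b_b$ are then
at distance at least two. Hence $\mathbf c_a^T\mathbf b_b=\mathbf c_a^T\mathbf A_*\mathbf b_b=0$, and $M_{ab}\in\mathcal Z$ by~\eqref{eq:claim}.
If instead $\mathbf c_b$ is supported on the rows of $j$, the same reasoning gives $M_{ba'}\in\mathcal Z$ for every probe $a'$ of $i$.
So in each term of~\eqref{eq:three}, the second or the third factor belongs to $\mathcal Z$.

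The function $1-e^{-\lambda}$ is not in $\mathcal Z$. There is therefore a linear functional on functions of $\lambda$ that vanishes on
$\mathcal Z$ and takes the value one at $1-e^{-\lambda}$. Applying it to~\eqref{eq:three}, first in $\lambda_3$ and then in $\lambda_2$,
gives $0=1-e^{-\lambda_1}$. This is a contradiction.

(b) For each agent $i$, partition the agents at distance two from $i$ into possibly empty sets $S_{ki}\subseteq\mathcal N_k$, indexed by
$k\in\mathcal N_i$. Agent $k$ stores vectors $y_k$ and $p_k$, and one vector $w_{ki}$ for each neighbor $i$. Define
\begin{equation}\label{eq:exact}
\begin{aligned}
X^{(i)}&=y_i+\sum_{k\in\mathcal N_i}(y_k+w_{ki}),\\
dy_i&=p_i\,dt,\\
dp_i&=\Big(-\gamma p_i-y_i+\frac1mX^{(i)}-\nabla u_i(X^{(i)})\Big)dt+\sqrt{2\gamma/m}\,dB^{(i)},\\
dw_{ki}&=\Big(\sum_{j\in S_{ki}}(p_j+y_j)-w_{ki}\Big)dt,
\end{aligned}
\end{equation}
and take any $X^{(i)}$ as the output. Assumption~\ref{as:local} holds by construction. At $v=0$ the pairs $(y_i,p_i)$ are uncoupled damped
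oscillators and the $w_{ki}$ are stable filters of them, so Assumption~\ref{as:stable} holds.

The difference $w_{ki}-\sum_{j\in S_{ki}}y_j$ equals $e^{-t}$ times its initial value. With $x=\sum_iy_i$, this gives
$X^{(i)}_t-x_t=e^{-t}(X^{(i)}_0-x_0)$, which proves the consensus claim. Summing over $i$ shows that $x$ and $p=\sum_ip_i$
solve~\eqref{eq:uld} with
\[
B=\frac1{\sqrt m}\sum_iB^{(i)},\qquad f_t=\sum_i\big(\nabla v_i(x_t)-\nabla v_i(X^{(i)}_t)\big).
\]
Since $\|f_t\|\le\delta e^{-t}\sum_i\|X^{(i)}_0-x_0\|$, Lemma~\ref{lem:contraction} gives the rate. Finally, for $\delta\le1/(2m)$ every
$v\in\V_\delta$ satisfies Assumption~\ref{as:convex} with $\mu=1/2$, $L=3/2$ and $\gamma=2$. The dynamics with $\gamma=2$ is therefore exact.
\end{proof}

In~\eqref{eq:exact} each edge carries three vectors in each direction. If $w_{ki}=\sum_{j\in S_{ki}}y_j$ initially, then $f=0$ and every
agent follows one and the same path of the centralized underdamped diffusion. This is true for every $\gamma$ and without convexity.
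All guarantees for that diffusion, such as the accelerated entropy decay of~\cite{lu}, then transfer under their own hypotheses with no
factor for the network.

So far an agent could read its neighbors instantly. We now suppose that a message takes time at least $h$. Accordingly, a stationary
sampler has \emph{latency} $h$ if $|G_{ab}|([0,h))=0$ for all probes $a,b\ge1$ with different owners. The agents may have unlimited
memory, they may use their own gradients without delay, and the output may use all gradients without delay. The effect of $h$ can always
be reduced by slowing the dynamics down, so we must fix the time scale.

\begin{assumption}\label{as:scale}
The sampler has gain at most $K$, and $\rho_{00}(t)\ge1$ for all $t\ge K$.
\end{assumption}

For an output of unit variance, the second condition says that at $v=0$ its autocorrelation is at most $1/2$ after time $K$.
Thus $h$ compares the communication time with the relaxation time, and it plays the role of the step-size $\alpha$ in~\eqref{eq:source}.

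\begin{theorem}\label{th:barrier}
Consider a stationary sampler with $N\ge m$ probes and latency $h\in(0,1]$ that satisfies Assumption~\ref{as:scale}. Let
$r=\lfloor(N-1)/(m-1)\rfloor$ and $0<\delta\le1/(2K)$. Then its bias over $\V_\delta$ is at least
\[
c\,\frac{\delta^{r+1}h^{2r+2}}{\log^{3r+4}(1/(\delta h))},
\]
where $c>0$ depends only on $N$ and $K$. In particular the sampler is not exact, even on a complete graph.
\end{theorem}

\begin{proof}
Let $s=h/(8KN)$. We find a word of length $r+1$ to which Theorem~\ref{th:tight} applies.

Call a probe $a$ \emph{active} if $\rho_{0a}(t)\le1/4$ for some real $t$. For an active probe, stationarity and the triangle inequality give
$\rho_{aa}(t)\ge\rho_{00}(t)-1/2\ge1/2$ for $t\ge K$. Using~\eqref{eq:triangle} with $n=\lceil K/h\rceil\le2K/h$, we get
\begin{equation}\label{eq:move}
\rho_{aa}(t)\ge\frac h{4K}\qquad\text{for all }t\ge h .
\end{equation}
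Draw an arc $a\to b$ between active probes if $\rho_{ab}(t)\le s$ for some $t\ge h$. A simple directed cycle through $a$ has at most $N$ arcs.
By~\eqref{eq:triangle} it would give $\rho_{aa}(t)\le Ns=h/(8K)$ for some $t\ge h$, contradicting~\eqref{eq:move}. We can therefore list the
active probes so that all arcs point forward. Their owners form a string of length at most $N$.

We now build a word that is not a subsequence of this string, counting a missing occurrence as position $+\infty$. Let $i_1$ be an agent whose
first occurrence is latest. Its position is at least $m$. Given $i_l$ and its position, choose $i_{l+1}$ among the other $m-1$ agents so that
its next occurrence is latest. This advances the position by at least $m-1$. The leftmost embedding of $(i_1,\dots,i_{r+1})$ would thus end at
a position at least $(r+1)(m-1)+1>N$. So the word is not a subsequence.

Consecutive letters of this word differ. By latency, along $|\Gamma|$-almost every chain the time decreases by at least $h$ from each probe to
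the next. If such a chain were $s$-tight, all its probes would be active, because $1/8+rs\le1/4$. Consecutive probes would be joined by arcs,
and the word would be a subsequence of the string. Hence the $s$-tight chains form a null set, and Theorem~\ref{th:tight} with $R=r+1$ gives
the bound.
\end{proof}

The next result shows that the integer $r$ in this barrier is the right one. It attains the exponent of $\delta$, and it attains the exponent
of $h$ to within one, on every connected graph.

\begin{theorem}\label{th:upper}
Let $\mathcal G$ have diameter $D$, and let each edge transmit with delay $h$. For $r\ge1$ put
\[
N=r(m-1)+1,\qquad \tau=NDh,\qquad \chi=2m\delta\tau^2,\qquad \epsilon=m\delta\tau\chi^r .
\]
There is a linear dynamics with $N$ probes and private Brownian motions in which all agents hold the same vector $x_t$ at time $t+(N+1)Dh$.
If Assumption~\ref{as:convex} holds, $\chi\le1/2$, $\mu\tau\le\gamma$ and $6\gamma\epsilon\le\mu$, then
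\begin{equation}\label{eq:upper}
W_2(x_t,\pi)\le C_0\,e^{-\mu t/(2\gamma)}+\frac{9\epsilon}{\mu}\sqrt d,
\end{equation}
where $C_0$ depends only on $\gamma$ and $\pi$. For $\gamma=2$, the stationary version has latency $h$ and satisfies
Assumption~\ref{as:scale} with $K=m$. For $\delta\le1/(2m)$ and $h\le h_0$, its bias is at most $C\delta^{r+1}h^{2r+1}$. Here $h_0>0$ and $C$
depend only on $N$ and $D$.
\end{theorem}

\begin{proof}
Assign the probes cyclically, so that $o(a)\equiv a\pmod m$. Let $b(a,j)$ be the largest index $b\le a$ with $o(b)=j$, if there is one.
Let $\phi$ solve $\phi''+\gamma\phi'+\phi=0$ with $\phi(0)=0$ and $\phi'(0)=1$. Since $\phi'^2+\phi^2$ is nonincreasing, $|\phi(t)|\le t$.
With $B=m^{-1/2}\sum_iB^{(i)}$ and $t^-=\max(t-\tau,0)$, define
\begin{align*}
\eta_t&=\sqrt{2\gamma}\int_0^t\phi(t-s)\,dB_s,\qquad F_j(t)=\nabla v_j\big(X^{b(N,j)}_t\big),\\
x_t&=\eta_t-\sum_j\int_0^t\phi(t-s)F_j(s)\,ds,\\
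X^a_t&=\eta_t-\sum_j\int_0^{t^-}\phi(t-s)F_j(s)\,ds-\sum_j\int_{t^-}^t\phi(t-s)F^a_j(t,s)\,ds .
\end{align*}
Here $F^a_j(t,s)=\nabla v_j(X^{b(a,j)}_s)$ if $b(a,j)$ exists, and $F^a_j(t,s)=F_j(t^-)$ otherwise. This is a Volterra system with Lipschitz
coefficients. It has a unique solution, and $X^a$, $x$ and $\dot x$ have locally bounded second moments.

\emph{Causality.} Any signal can be relayed to any agent in time $Dh$. The increments of $B^{(i)}$ are sent as they are generated, and the
values $F_j(0)=\nabla v_j(0)$ are sent at time zero. The owner of probe $a$ computes $X^a_t$ at clock time $t+aDh$. Apart from these signals
and the probe's own past, the formula uses gradients of probes $b<a$ up to argument $t$, and gradients of arbitrary probes up to argument
$t-\tau$. All of them were computed by clock time $t+(a-1)Dh$, so they have arrived. Likewise every agent can compute $x_t$ at clock time
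$t+(N+1)Dh$.

\emph{Accuracy.} The pair $(x,\dot x)$ starts at zero and solves~\eqref{eq:uld} with $f_t=\sum_j(\nabla v_j(x_t)-F_j(t))$.
Let $\psi$ be as in Lemma~\ref{lem:contraction}. Fix a finite horizon $T$ and put
\[
\omega(t)=\sqrt d+\|\psi_0\|_{L^2}e^{-\mu t/(2\gamma)},\qquad \|Y\|_\omega=\sup_{t\le T}\frac{\|Y_t\|_{L^2}}{\omega(t)} .
\]
Since $\mu\tau\le\gamma$, we have $\omega(s)\le2\omega(t)$ for $t^-\le s\le t$. Let
\[
P=\|\dot x\|_\omega,\qquad E_q=\max_{a\ge q(m-1)+1}\|X^a-x\|_\omega\quad(0\le q\le r-1).
\]
The definitions give
\[
X^a_t-x_t=\sum_j\int_{t^-}^t\phi(t-s)\big(F_j(s)-F^a_j(t,s)\big)ds,\qquad \int_0^\tau|\phi|\le\frac{\tau^2}2 .
\]
For every $a$, the difference of gradients in the integral has $L^2$ norm at most $2\delta\omega(t)(2E_0+\tau P)$. Hence
$E_0\le\chi(E_0+\tau P/2)$, and so $E_0\le\chi\tau P$.

Now let $1\le q\le r-1$ and $a\ge q(m-1)+1$. Every $b(a,j)$ exists, and
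\[
b(N,j)\ge b(a,j)\ge a-m+1\ge(q-1)(m-1)+1 .
\]
The difference of gradients then has norm at most $4\delta\omega(t)E_{q-1}$, which gives $E_q\le\chi E_{q-1}$.
Since $b(N,j)\ge(r-1)(m-1)+1$ for all $j$, we conclude that $\|f\|_\omega\le m\delta E_{r-1}\le\epsilon P$.

We have $\int_0^te^{-\mu(t-s)/\gamma}\omega(s)\,ds\le2\gamma\omega(t)/\mu$, so Lemma~\ref{lem:contraction} yields
\[
\|\psi_t\|_{L^2}\le e^{-\mu t/\gamma}\|\psi_0\|_{L^2}+\frac{3\gamma\epsilon}{\mu}P\,\omega(t)\qquad(t\le T).
\]
Also $\|\dot x_t\|_{L^2}\le\sqrt d+\|\psi_t\|_{L^2}$. Thus $P\le1+P/2$, and $P\le2$ for every $T$. Multiplying the last display by
$\sqrt2/\gamma$ gives~\eqref{eq:upper} with $C_0=3\|\psi_0\|_{L^2}/\gamma$.

\emph{The stationary version.} Start the integrals at $-\infty$, put $t^-=t-\tau$, and shift each probe to its clock time. The result has the
form~\eqref{eq:stationary}, and it has latency $h$ by the causality check. For $\gamma=2$ we have $\phi(t)=te^{-t}$, so the gain is at most
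$m\int_0^\infty\phi=m$. Each coordinate of the stationary noise has covariance $(1+|t|)e^{-|t|}$, so $\rho_{00}(t)\ge1$ for $t\ge2$.
For $v\in\V_\delta$ with $\delta\le1/(2m)$, we may take $\mu=1/2$ and $L=3/2$, and the conditions for~\eqref{eq:upper} hold once $h$ is small.
By~\eqref{eq:limit}, applied before the shift, $x_t$ converges in law to the stationary output. Lower semicontinuity of $W_2$ now bounds the
bias by $18\epsilon\le C\delta^{r+1}h^{2r+1}$.
\end{proof}

With one probe per agent, as in~\eqref{eq:source}, we have $r=1$. A bias of order $h^3$ is then attainable, and no power beyond $h^4$ is.
Every further $m-1$ probes raise both exponents by two.

Finally we return to diminishing step-sizes. Theorem~\ref{th:tight} does not require stationarity, so it also applies when the coefficients
and the graph vary with time.

\begin{theorem}\label{th:varying}
Let $T\ge2$ and $\beta>0$. Consider a linear sampler on $\{0,\dots,N\}\times[0,T]$ with output $(0,T)$ and gain at most $K$, and let
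$0<\delta\le1/(2K)$. Suppose that a probe at time $t$ uses the gradients of other agents only up to time $t-1$. Suppose also that some agent
owns $n\ge1$ probes, and that each of them satisfies
\begin{equation}\label{eq:fresh}
\rho((a,t),(a,t'))\ge T^{-\beta}\qquad\text{whenever }|t-t'|\ge1 .
\end{equation}
Then the bias is at least $c\,T^{-2\beta(2n+1)}/\log^{6n+4}T$, where $c>0$ depends only on $n$, $\beta$ and $\delta$.
\end{theorem}

\begin{proof}
Let $i$ be that agent and let $j\ne i$. Take the word $(i,j,i,\dots,j,i)$ of length $2n+1$, and let $s=T^{-\beta}/(8n)$.
Almost every chain visits some probe of $i$ twice, at times at least one apart. If the chain were $s$-tight, these two evaluations would be at
distance at most $2ns<T^{-\beta}$, contrary to~\eqref{eq:fresh}. Theorem~\ref{th:tight} gives the claim.
\end{proof}

Condition~\eqref{eq:fresh} holds whenever the noise injected during the last unit of time contributes variance at least $T^{-2\beta}$ to each
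coordinate of the probe. For the noise schedule of~\eqref{eq:source}, this contribution is at least of order $1/T$. With such a schedule and
delayed links, no linear correction of bounded gain with a fixed number of probes converges faster than polynomially.

\section{Conclusion}

The bias of decentralized Langevin dynamics cannot in general be removed by the linear corrections that work in optimization.
Exact time-homogeneous dynamics exist precisely on networks of diameter at most two. With delayed links they exist on no network, and the
attainable order of accuracy is governed by the number of gradient evaluation points, however much memory is available.

The lower bounds concern dynamics that are linear in the gradients and treat all coordinates alike. They do not cover Metropolis steps or
discontinuous couplings, and Theorem~\ref{th:varying} does not cover schemes that return to earlier evaluation points.
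The exponents $2r+1$ and $2r+2$ in Theorems~\ref{th:upper} and~\ref{th:barrier} differ by one, and closing this gap remains open.

\end{document}
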